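\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Sy}{\mathrm{S^+(p,n)}}
\newcommand{\Hp}{\mathrm{H(p,n)}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Inertia-preserving geometric means of indefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous mean of positive semi-definite matrices cannot both preserve the rank $p$ and be invariant under congruence, unless it copies the range of one of the data. We show that the conflict disappears when $p$ counts the positive eigenvalues of a nonsingular Hermitian matrix. For such matrices the Karcher equation may have several solutions, but at most one is stable. The stable solution preserves the inertia and satisfies the seven usual axioms of a geometric mean, including congruence invariance and monotonicity. Its domain is order convex, and is the largest open set on which the Karcher equation has a monotone solution. This single mean reduces to the Karcher mean of the cone on positive definite matrices, and to the Karcher mean of the Grassmann manifold on reflections. It also yields a congruence-invariant extension of the rank-preserving mean of Bonnabel, Collard and Sepulchre.
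\end{abstract}

\section{Introduction}

Covariance matrices, kernels and diffusion tensors often have a small number $p$ of significant directions, and one would like an average of such matrices to have the same number. One would also like it to be independent of the coordinates and to increase with the data. For positive definite matrices, the last two requirements belong to the axioms of a geometric mean of Ando, Li and Mathias \cite{alm}. Given weights $w_1,\dots,w_N>0$ with sum one, the seven axioms retained in \cite{bcs} read as follows.
\begin{itemize}
\item[(P1)] Consistency with scalars. Commuting matrices are averaged eigenvalue by eigenvalue, with the scalar weighted geometric mean.
\item[(P2)] Joint homogeneity. Multiplying each $H_j$ by $\alpha_j>0$ multiplies the mean $M(H_1,\dots,H_N)$ by $\prod_j\alpha_j^{w_j}$.
\item[(P3)] Permutation invariance. The order of the pairs $(w_j,H_j)$ is irrelevant.
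\item[(P4)] Monotonicity. If $H_j\le H_j'$ for all $j$, then $M(H_1,\dots,H_N)\le M(H_1',\dots,H_N')$.
\item[(P5)] Continuity from above. The mean commutes with decreasing limits.
\item[(P6)] Congruence invariance. $M(GH_1G^*,\dots,GH_NG^*)=GM(H_1,\dots,H_N)G^*$ for every invertible $G$.
\item[(P7)] Self-duality. $M(H_1^{-1},\dots,H_N^{-1})=M(H_1,\dots,H_N)^{-1}$.
\end{itemize}
The main example is the Karcher mean \cite{moakher,bh}, the positive definite solution of
\begin{equation}\label{karcher}
\sum_{j=1}^N w_j\log(X^{-1}H_j)=0 .
\end{equation}
Its monotonicity was an open problem until the work of Lawson and Lim \cite{ll}.

Bonnabel, Collard and Sepulchre \cite{bcs}, following \cite{bs}, sought such a mean on the set $\Sy$ of positive semi-definite matrices of rank $p$. They average the ranges in the Grassmann manifold, rotate the matrices into the mean range, and then average in a cone of $p\times p$ matrices. This has three costs. Property (P6) survives only for rotations and scalings. Property (P4) says little, because comparable matrices of equal rank have the same range. Finally, the ranges must lie in a small ball.

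In this paper we read $p$ as an index of inertia. We work on the set $\Hp$ of nonsingular Hermitian matrices with exactly $p$ positive eigenvalues. It contains $A-\epsilon I$ for $A\in\Sy$ and small $\epsilon>0$. It contains $\Sigma-\Sigma_0$ when a covariance $\Sigma$ is above a noise level $\Sigma_0$ in $p$ directions and below it in the others. It also contains the reflection $2P-I$ for each orthogonal projector $P$ of rank $p$. This set is open and invariant under congruence and inversion, so all seven axioms have their full meaning on it. (The geometric mean of negative numbers is of course taken negative.)

The methods used in the cone do not apply directly. For $0<p<n$ the set $\Hp$ is not convex, its invariant metric is indefinite, and \eqref{karcher} may have several solutions. We select a solution by requiring that it be a linearly stable equilibrium of the associated vector field, and we prove the following.
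\begin{itemize}
\item There is at most one stable solution. It exists whenever the data have a common lower bound and a common upper bound in $\Hp$, and in other cases too.
\item On its whole domain it satisfies (P1)--(P7).
\item This domain is exact. On no larger open set does \eqref{karcher} have a monotone solution, and the mean has no analytic continuation across the boundary.
\item On reflections the stable solution is the unique global Karcher mean of the subspaces, whether or not these lie in a small ball.
\end{itemize}
Thus the two means that are combined in \cite{bcs} are restrictions of one monotone, congruence-invariant mean, and the theorem of Lawson and Lim is the case $p=n$ of a theorem valid for every inertia.

Several earlier works go beyond the cone. Equations of the form \eqref{karcher} define the exponential barycenters of Pennec and Arsigny \cite{pa}, which exist and are locally unique for nearby data. Means of two matrices with positive definite real part are studied in \cite{drury,bks,uchiyama}. Operator monotone maps of several variables are known to continue analytically to the matrix upper half-plane \cite{ptd,palfia}, and an integral representation of operator means is given in \cite{nakagawa}. We use this continuation, and determine for the Karcher mean where it crosses back to Hermitian values. The $J$-geometric mean of \cite{fm} is defined on the matrices $A$ with $JA>0$, a linear copy of the cone, and is a different object. We know of no earlier monotonicity theorem for \eqref{karcher} with indefinite data. The link between stability and real boundary values was suggested by the theory of the matrix Dyson equation \cite{hrs,aek}. Other borrowed ideas are credited where they are used.

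The paper is organized as follows. Section 2 explains why rank must be given up and treats two matrices. Section 3 introduces stable solutions and proves their uniqueness. Section 4 defines the mean and describes its domain. The main theorem and the case of subspaces are in Section 5. Section 6 returns to matrices of low rank.

\subsection{Notation}
\begin{itemize}
\item $\Sy$ consists of real matrices and $\Hp$ of complex ones. Real data will have a real mean. The weights $w_j$ are fixed throughout.
\item $\bH=(H_1,\dots,H_N)$ is a tuple. Operations and inequalities, as in $\bH+zI$ or $\bH\le\bH'$, apply to each entry.
\item $[B,C]=\{H:B\le H\le C\}$. If $B\le C$ both lie in $\Hp$, then $[B,C]\subset\Hp$, because eigenvalues are monotone.
\item A pair $(X,H)$ of invertible matrices is \emph{admissible} if $tX+H$ is invertible for all $t>0$, that is, if $X^{-1}H$ has no eigenvalue in $(-\infty,0]$. Logarithms and powers are principal. The two matrices of an admissible Hermitian pair have the same inertia.
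\item $\im Z=(Z-Z^*)/2i$ and $\Pi=\{Z:\im Z>0\}$. Every pair in $\Pi$ is admissible, and $\im(-Z^{-1})=Z^{-1}(\im Z)(Z^{-1})^*$.
\end{itemize}

\section{An analytic viewpoint: from rank to inertia}

\subsection{Rank and congruence}

The conflict between rank preservation and (P6) is pointed out in \cite[Proposition 1]{bcs} for two matrices and $p<n/2$. It is present for all $N$ and $p$, and it involves no other axiom than continuity.

\begin{prop}\label{nogo}
Let $0<p<n$. Let $M$ be a map with values in $\Sy$, defined on a congruence-invariant subset of $\Sy^N$ that contains all tuples with a common range. If $M$ satisfies (P6) and is continuous at these tuples, then $\spn M(\bA)$ is always one of the subspaces $\spn A_j$.
\end{prop}

\begin{proof}
Otherwise some $v\in\spn M(\bA)$ lies in no $\spn A_j$. A generic subspace of dimension $n-p$ containing $v$ is complementary to every $\spn A_j$. Let $E$ be a projector with this kernel, and let $G_\epsilon=E+\epsilon(I-E)$. As $\epsilon\to0$, the matrices $G_\epsilon A_jG_\epsilon^T$ tend to the matrices $EA_jE^T$, which have rank $p$ and a common range. Hence $M(E\bA E^T)=EM(\bA)E^T$. The right side has rank less than $p$ since $Ev=0$, a contradiction.
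\end{proof}

\subsection{Mean of two matrices}

For an admissible pair and $0<s<1$, put
\begin{equation}\label{sharp}
X\#_sH=X(X^{-1}H)^s=\frac{\sin\pi s}{\pi}\int_0^\infty (X^{-1}+tH^{-1})^{-1}t^{s-1}\,dt .
\end{equation}
In the cone this is the usual weighted geometric mean. Its monotonicity does not depend on positivity.

\begin{prop}\label{two}
Let $B\le C$ lie in $\Hp$. Then $\#_s$ is defined and monotone on $[B,C]^2$, with values in $[B,C]$.
\end{prop}

\begin{proof}
The interval is convex and consists of invertible matrices, so all its pairs are admissible. The derivative of $M_t=(X^{-1}+tH^{-1})^{-1}$ in the direction $(Y,D)$ is
$$M_tX^{-1}YX^{-1}M_t+tM_tH^{-1}DH^{-1}M_t,$$
which is positive semi-definite if $Y,D\ge0$. Integration along a segment gives monotonicity, and then $B=B\#_sB\le X\#_sH\le C\#_sC=C$.
\end{proof}

\section{A geometric viewpoint: stable solutions of the Karcher equation}

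\subsection{The Karcher equation on $\Hp$}\label{eq:sec}

The curves $s\mapsto X\#_sH$ are geodesics of the congruence-invariant metric $\Tr(X^{-1}YX^{-1}Y)$. The weighted sum of the initial velocities from $X$ to the data is
\begin{equation}\label{K}
K_\bH(X)=\sum_j w_jX\log(X^{-1}H_j)=\sum_jw_j\int_0^\infty\Big[\frac{X}{1+t}-X(tX+H_j)^{-1}X\Big]dt .
\end{equation}
We call $X$ a \emph{solution} for $\bH$ if all pairs $(X,H_j)$ are admissible and $K_\bH(X)=0$. Solutions for Hermitian data are understood to be Hermitian, so they have the inertia of the data. The real part of the trace of \eqref{karcher} gives
\begin{equation}\label{det}
|\det X|=\prod_j|\det H_j|^{w_j}.
\end{equation}
With $\alpha=\prod_j\alpha_j^{w_j}$, the first expression in \eqref{K} gives
\begin{equation}\label{cov}
\begin{aligned}
K_{G\bH G^*}(GXG^*)&=GK_\bH(X)G^*, & K_{\bH^{-1}}(X^{-1})&=-X^{-1}K_\bH(X)X^{-1},\\
K_{(\alpha_jH_j)_j}(\alpha X)&=\alpha K_\bH(X), & K_{-\bH}(-X)&=-K_\bH(X).
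\end{aligned}
\end{equation}

Solutions need not be unique. Let $J_\theta\in\mathrm{H(1,2)}$ be the reflection in the line of $\RR^2$ with angle $\theta$, and consider $(J_{-\pi/3},J_0,J_{\pi/3})$ with equal weights. Each of the three matrices is a solution. Moreover, no inertia-preserving mean satisfying (P3) and (P6) can be defined at this triple, since its value would commute with the three reflections and hence be a multiple of $I$. Some restriction of the domain is therefore unavoidable.

\subsection{Stability and uniqueness}

For Hermitian $X$ and $\bH$, put $V_{j,t}=X(tX+H_j)^{-1}$ and $W_{j,t}=I-tV_{j,t}$. The derivative of \eqref{K} with respect to $X$ is the operator on Hermitian matrices
\begin{align}
L(Y)&=\sum_jw_j\int_0^\infty\Big[\frac{Y}{1+t}-V_{j,t}Y-YV_{j,t}^*+tV_{j,t}YV_{j,t}^*\Big]dt\label{L1}\\
&=\sum_jw_j\int_0^\infty\Big[W_{j,t}YW_{j,t}^*-\frac{Y}{1+t}\Big]\frac{dt}{t}.\label{L2}
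\end{align}
The derivative with respect to $\bH$ is
$$\Phi(\bD)=\sum_jw_j\int_0^\infty V_{j,t}D_jV_{j,t}^*\,dt .$$
Thus $\Phi(\bD)\ge0$ if $\bD\ge0$, and $\Phi(\bD)>0$ if $\bD>0$. We write $\Phi(I)$ for $\Phi(I,\dots,I)$.

A solution is called \emph{stable} if all eigenvalues of $L$ have negative real part. The following criterion is of a classical type \cite{schneider}.

\begin{lem}\label{lyap}
A solution is stable if and only if $L(Y)<0$ for some $Y\ge0$. In that case $-L^{-1}$ preserves both positive semi-definiteness and positive definiteness.
\end{lem}

\begin{proof}
If the integral \eqref{L2} is truncated to $[\epsilon,1/\epsilon]$, it becomes a positivity-preserving map minus a multiple of the identity. The semigroup that it generates preserves positivity. Letting $\epsilon\to0$, so does $e^{sL}$ for $s\ge0$.

If the solution is stable, then $-L^{-1}=\int_0^\infty e^{sL}ds$. This gives the last assertion, and we can take $Y=-L^{-1}(I)$. Conversely, after a small perturbation we have $Y>0$ and $L(Y)\le-cY$ with $c>0$. The derivative of $e^{cs}e^{sL}(Y)$ is then negative semi-definite, so $0\le e^{sL}(Y)\le e^{-cs}Y$. Every Hermitian matrix lies between two multiples of $Y$. Hence $e^{sL}\to0$ as $s\to\infty$.
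\end{proof}

The operator $L$ of a direct sum acts blockwise on block diagonal matrices. By Lemma \ref{lyap}, a direct sum of stable solutions is therefore stable. This turns local uniqueness into global uniqueness, by a doubling device familiar in free analysis \cite{hkm}.

\begin{prop}\label{unique}
A tuple has at most one stable solution.
\end{prop}

\begin{proof}
If $X$ and $X'$ are stable for $\bH$, then $X\oplus X'$ is stable for $\bH\oplus\bH$. In particular it is an isolated solution. Congruence by
$$O_\tau=\begin{pmatrix}I\cos\tau&-I\sin\tau\\ I\sin\tau&I\cos\tau\end{pmatrix}$$
fixes $\bH\oplus\bH$. By \eqref{cov}, $O_\tau(X\oplus X')O_\tau^T$ is a solution for every $\tau$, so it equals $X\oplus X'$ for small $\tau$. Its off-diagonal block is $(X-X')\sin\tau\cos\tau$.
\end{proof}

\section{An inertia-preserving mean of an arbitrary number of matrices}

Let $\Omega_p\subset\Hp^N$ be the set of tuples that have a stable solution. We write $\Omega$ when the size and the inertia need not be specified. \emph{The proposed mean $\Lambda(\bH)$ of $\bH\in\Omega$ is its stable solution.}

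By the implicit function theorem and Proposition \ref{unique}, $\Omega$ is open and $\Lambda$ is real analytic, with
\begin{equation}\label{dLambda}
d\Lambda(\bD)=-L^{-1}\Phi(\bD).
\end{equation}
Each identity in \eqref{cov} says that a diffeomorphism carries one vector field to another, so the linearizations at corresponding zeros are similar. It follows that $\Omega$ is invariant under the four operations, that $\Lambda$ satisfies (P2), (P6) and (P7), and that $\Lambda(-\bH)=-\Lambda(\bH)$. In the same way $\Lambda$ commutes with complex conjugation, so it is real on real data. We now describe $\Omega$.

\subsection{Order-bounded tuples}

Call $\bH$ \emph{order-bounded} if all $H_j$ lie in one interval $[B,C]$ with $B,C\in\Hp$. For $p=n$ this is always the case.

There is an equivalent geometric condition. Given a splitting $\CC^n=\mathcal E_+\oplus\mathcal E_-$ with $\dim\mathcal E_+=p$, let $\mathcal Q$ be the set of Hermitian matrices whose quadratic form is positive definite on $\mathcal E_+$ and negative definite on $\mathcal E_-$. These are the quasi-definite matrices of \cite{vanderbei}. An interval $[B,C]$ lies in such a set: take $B$ positive on $\mathcal E_+$ and $C$ negative on $\mathcal E_-$. Conversely, if all $H_j\in\mathcal Q$, then Schur complements show that, in an adapted basis and for small $\epsilon$,
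$$\diag(\epsilon I,-\epsilon^{-1}I)\le H_j\le\diag(\epsilon^{-1}I,-\epsilon I),$$
and this interval lies in $\mathcal Q$.

\begin{prop}\label{exist}
If all $H_j$ lie in $\mathcal Q$, there is exactly one solution in $\mathcal Q$, and it is stable. In particular $\Omega$ contains every order-bounded tuple.
\end{prop}

\begin{proof}
For existence we adapt the power means of Lim and P\'alfia \cite{lp}. Choose $[B,C]\subset\mathcal Q$ containing the data. By Proposition \ref{two}, $X\mapsto\sum_jw_jX\#_sH_j$ is a continuous monotone map of $[B,C]$ into itself. Its iterates starting from $B$ increase to a fixed point $X_s$, which satisfies
$$\sum_jw_j\frac{(X_s^{-1}H_j)^s-I}{s}=0 .$$
The interval is compact, and any limit point of $X_s$ as $s\to0$ is a solution in $\mathcal Q$.

Now let $X\in\mathcal Q$ be any solution, and let $S$ act as $\pm1$ on $\mathcal E_\pm$. For $H\in\mathcal Q$ and $x=x_++x_-\ne0$ we have
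$$x^*(S^*H+HS)x=2x_+^*Hx_+-2x_-^*Hx_->0 .$$
Differentiating the first identity of \eqref{cov} along $G=e^{\tau S^*}$ at $\tau=0$ gives
$$L(S^*X+XS)=-\Phi(S^*\bH+\bH S)<0 .$$
So $X$ is stable by Lemma \ref{lyap}, and unique by Proposition \ref{unique}.
\end{proof}

\subsection{The full domain}\label{cont:sec}

To describe all of $\Omega$ we need non-Hermitian data. For invertible $Z$ put
$$\widehat Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}\in\mathrm{H(n,2n)}.$$
The integral \eqref{K} shows that $K_{\widehat\bZ}(\widehat X)=\widehat{K_\bZ(X)}$. Suppose that $\widehat\bZ\in\Omega$. Congruence by $\diag(2I,I/2)$ fixes $\widehat\bZ$, hence also its mean. The mean is therefore of the form $\widehat X$, and we set $\Lambda(\bZ)=X$. This agrees with the earlier definition for $\bH\in\Omega$, because a fixed congruence carries $H\oplus(-H)$ to $\widehat H$. Applying (P6) to block diagonal matrices and to the exchange of the blocks, and then (P7), we get
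\begin{equation}\label{biinv}
\Lambda(G\bZ G')=G\Lambda(\bZ)G',\qquad\Lambda(\bZ^*)=\Lambda(\bZ)^*,\qquad\Lambda(\bZ^{-1})=\Lambda(\bZ)^{-1}.
\end{equation}

\begin{prop}\label{half}
For $\bZ\in\Pi^N$ the mean $\Lambda(\bZ)$ is defined, is the only solution in $\Pi$, and is holomorphic in $\bZ$.
\end{prop}

\begin{proof}
We have $Z\in\Pi$ if and only if $\widehat Z$ is positive on the vectors $(x,-ix)$ and negative on the vectors $(x,ix)$. The first two claims thus follow from Proposition \ref{exist}. The derivative of $X\mapsto K_\bZ(X)$ at the solution is injective, since it is a restriction of the invertible operator $L$ of $\widehat\bZ$. The holomorphic implicit function theorem gives the last claim.
\end{proof}

For \emph{every} Hermitian tuple we can now define
$$X_\bH(z)=\Lambda(\bH+zI),\qquad\im z>0 .$$
Say that a holomorphic function on the upper half-plane is \emph{regular} at a real point if it extends holomorphically to a disc around that point, with Hermitian values on the real axis.

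\begin{prop}\label{criterion}
A tuple $\bH\in\Hp^N$ lies in $\Omega$ if and only if $X_\bH$ is regular at $0$. In that case $X_\bH(s)=\Lambda(\bH+sI)$ for small real $s$.
\end{prop}

\begin{proof}
Let $\bH\in\Omega$. The analytic function $s\mapsto\Lambda(\bH+sI)$ extends to a holomorphic function $\widetilde X$ near $0$, and $\widetilde X(z)$ is a solution for $\bH+zI$ by the identity theorem. By \eqref{dLambda} and Lemma \ref{lyap}, $\widetilde X'(0)>0$. Since $\widetilde X$ is Hermitian on the real axis,
$$\im\widetilde X(z)=(\im z)\big(\widetilde X'(0)+O(|z|)\big)>0$$
for small $z$ with $\im z>0$. Proposition \ref{half} gives $\widetilde X=X_\bH$ there.

Conversely, suppose that $X=X_\bH$ is regular at $0$. By \eqref{det}, $X(0)$ is invertible. We first show that the pairs $(X(0),H_j)$ are admissible. With $R_{j,t}=(tX(z)+H_j+zI)^{-1}$, the equation for $\im z>0$ reads
$$\sum_jw_j\int_0^\infty\Big[\frac{X(z)^{-1}}{1+t}-R_{j,t}\Big]dt=0 .$$
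Choose $T$ so large that $R_{j,t}$ exists for all $t\ge T$ and all $z$ near $0$. The integral over $t\ge T$ and the function $X^{-1}$ are regular at $0$, so their imaginary parts at $z=i\eta$ are $O(\eta)$. At this point we also have $\im(-R_{j,t})\ge\eta R_{j,t}R_{j,t}^*$. Hence $\int_0^T\norm{R_{j,t}}^2dt$ stays bounded as $\eta\to0$, and Fatou's lemma gives
$$\int_0^T\norm{(tX(0)+H_j)^{-1}}^2dt<\infty .$$
If $t_0X(0)+H_j$ were singular for some $t_0\in(0,T)$, the integrand would be at least a positive multiple of $(t-t_0)^{-2}$. This proves admissibility.

By the identity theorem, $X(z)$ is now a solution for $\bH+zI$ on a disc around $0$. Differentiation gives $L(X'(0))=-\Phi(I)<0$. Since $X'(0)=\lim_{\eta\to0}\im X(i\eta)/\eta\ge0$, the solution $X(0)$ is stable.
\end{proof}

For large $s$ the tuple $\bH+sI$ is positive definite, and $X_\bH(s)$ is its classical Karcher mean. So $\Lambda$ can be obtained by shifting the data into the cone, averaging there, and undoing the shift through the upper half-plane. For two matrices the result is explicit.

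\begin{prop}
A pair $(H_1,H_2)$ lies in $\Omega$ if and only if it is admissible, and then $\Lambda(H_1,H_2)=H_1\#_{w_2}H_2$.
\end{prop}

\begin{proof}
Let $Z_j=H_j+zI$ with $\im z>0$. The matrix $X=Z_1\#_{w_2}Z_2$ is a solution and lies in $\Pi$ by \eqref{sharp}, so it equals $X_\bH(z)$. If the pair is admissible, this function is regular at $0$.

Conversely, let the pair lie in $\Omega$. Then $C=\log(Z_1^{-1}Z_2)=w_1^{-1}\log(X^{-1}Z_2)$ extends holomorphically to $0$, with $XC=C^*X$ for real $z$. Therefore
$$Ce^{w_2C}X^{-1}=CZ_1^{-1}=\int_0^\infty\Big[\frac{Z_1^{-1}}{1+t}-(tZ_1+Z_2)^{-1}\Big]dt$$
is regular at $0$. The argument with Fatou's lemma in the previous proof shows that $(H_1,H_2)$ is admissible.
\end{proof}

\section{Properties of the proposed mean of $N$ matrices of $\Hp$}

\subsection{Analytic properties}

The following theorem is the main result.

\begin{thm}\label{main}
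Let $0\le p\le n$.
\begin{itemize}
\item[(i)] The domain is order convex: if $\bH^-\le\bH\le\bH^+$ and $\bH^\pm\in\Omega_p$, then $\bH\in\Omega_p$.
\item[(ii)] The mean $\Lambda:\Omega_p\to\Hp$ satisfies (P1)--(P7).
\item[(iii)] Let $\mathcal U\subset\Hp^N$ be open, and let $M$ be a monotone map that assigns a solution to each tuple of $\mathcal U$. Then $\mathcal U\subset\Omega_p$ and $M=\Lambda$ on $\mathcal U$.
\item[(iv)] The mean has no real analytic extension to a neighbourhood of any boundary point of $\Omega_p$ in $\Hp^N$.
\end{itemize}
Statements (iii) and (iv) also hold within the real symmetric tuples.
\end{thm}

The difficulty lies in (i). Formula \eqref{dLambda} shows that $\Lambda$ is locally monotone, but so is $x\mapsto-1/x$. We must exclude that the stable solution disappears and then reappears as the data increase. We do this with the sum of squared geodesic lengths, continued to complex data. Up to a small error, its imaginary part is monotone along increasing paths. Since it vanishes on $\Omega$, it is constant between two comparable points of $\Omega_p$, and this leaves no room for a singularity.

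We use standard facts on Pick functions, that is, holomorphic matrix functions $F$ with $\im F\ge0$ on the upper half-plane \cite{donoghue,gt}. Such a function has a representation
$$F(z)=a+bz+\int_\RR\frac{1+\lambda z}{\lambda-z}\,\frac{d\mu(\lambda)}{1+\lambda^2},$$
with $a$ Hermitian, $b\ge0$ and $\mu$ a positive matrix measure. Let $\mathcal I$ be a bounded open interval.
\begin{itemize}
\item[(F1)] $\norm{F(i\eta)}\le c\norm{F(i)}/\eta$ for $0<\eta\le1$, where $c$ depends only on the size.
\item[(F2)] $\pi\Tr\mu(\mathcal I)\le\lim_{\eta\to0}\int_{\mathcal I}\Tr\im F(s+i\eta)\,ds$.
\item[(F3)] If $\mu(\mathcal I)=0$, then $F$ is regular at each point of $\mathcal I$.
\item[(F4)] If Pick functions $F_k$ converge pointwise to $F$, their measures converge vaguely. So $\mu_k(\mathcal I)=0$ for all $k$ implies $\mu(\mathcal I)=0$.
\end{itemize}

\begin{lem}\label{key}
Let $\bH(s)$, $0\le s\le1$, be a piecewise affine path in $\Hp^N$ with both endpoints in $\Omega_p$. For $\eta>0$ put $\bZ=\bH(s)+i\eta I$, $X=\Lambda(\bZ)$ and $R_{j,t}=(tX+Z_j)^{-1}$. Then
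\begin{equation}\label{flux}
\lim_{\eta\to0}\ \sum_jw_j\int_0^1\!\!\int_{\eta^2}^\infty\Tr\big(\dot H_j(s)\,\im(-R_{j,t})\big)\,\frac{dt}{t}\,ds=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $C_j=\log(X^{-1}Z_j)$ and $\sigma(s,\eta)=\frac12\sum_jw_j\Tr C_j^2$. By Proposition \ref{criterion}, $\sigma(0,\eta)$ and $\sigma(1,\eta)$ converge as $\eta\to0$ to the same expressions for Hermitian data. These limits are real, because $X^{-1}H$ is similar to its adjoint when $X$ and $H$ are Hermitian.

The derivative of $\frac12\Tr(\log U)^2$ is $\Tr(U^{-1}(\log U)\dot U)$. With $U=X^{-1}Z_j$ this gives
$$\partial_s\sigma=\sum_jw_j\Tr(C_jZ_j^{-1}\dot H_j)-\Tr\Big(\sum_jw_jC_jX^{-1}\dot X\Big).$$
The last term is zero by \eqref{karcher}. Taking imaginary parts and integrating, we obtain
\begin{equation}\label{imsigma}
\sum_jw_j\int_0^1\Tr\big(\dot H_j\,\im(C_jZ_j^{-1})\big)\,ds\longrightarrow0\qquad(\eta\to0).
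\end{equation}
Since $R_{j,t}Z_j=I-t(tI+X^{-1}Z_j)^{-1}$, the integral formula for the logarithm can be written
$$C_jZ_j^{-1}=\int_0^\infty\Big[R_{j,t}-\frac{Z_j^{-1}}{1+t}\Big]\frac{dt}{t}.$$

The following estimates are uniform in $s$. The matrices $H_j(s)$ are invertible, so $Z_j^{-1}=O(1)$ and $\im Z_j^{-1}=O(\eta)$. As $X_{\bH(s)}(i)$ is continuous in $s$, (F1) gives $X=O(1/\eta)$. For $t\le\eta^2$ the bracket is therefore $O(t/\eta)$, and this part of the integral is $O(\eta)$. For $t\ge\eta^2$ the second term of the bracket contributes $O(\eta\log(1/\eta))$ to the imaginary part. Thus
$$\im(C_jZ_j^{-1})=\int_{\eta^2}^\infty\im R_{j,t}\,\frac{dt}{t}+O(\eta\log(1/\eta)),$$
and \eqref{flux} follows from \eqref{imsigma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose $\delta>0$ such that $\bH^--\delta I$ and $\bH^++\delta I$ lie in $\Omega_p$. The polygonal path through
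$$\bH^--\delta I,\qquad\bH-\delta I,\qquad\bH+\delta I,\qquad\bH^++\delta I$$
is nondecreasing, so it stays in $\Hp^N$ and Lemma \ref{key} applies. All integrands in \eqref{flux} are nonnegative. Keep only $j=1$, the middle segment, and $t\ge1$. For the Pick functions $F_t(z)=-(tX_\bH(z)+H_1+zI)^{-1}$ we obtain
$$\lim_{\eta\to0}\int_1^\infty\!\!\int_{-\delta}^\delta\Tr\im F_t(s+i\eta)\,ds\,\frac{dt}{t}=0 .$$
By Fatou's lemma and (F2), the measure of $F_t$ vanishes on $(-\delta,\delta)$ for almost every $t\ge1$. Let $t\to\infty$ through such values. Then $tF_t\to-X_\bH^{-1}$ pointwise, so $X_\bH^{-1}$ is regular at $0$ by (F4) and (F3). Its value there is invertible by \eqref{det}. Hence $X_\bH$ is regular at $0$, and $\bH\in\Omega_p$ by Proposition \ref{criterion}.

(ii) Let $\bH\le\bH'$ lie in $\Omega_p$. By (i) the segment between them lies in $\Omega_p$. By \eqref{dLambda} and Lemma \ref{lyap}, the derivative of $\Lambda$ along it is positive semi-definite. This proves (P4). Properties (P2), (P6) and (P7) were obtained in Section 4, (P3) is clear, and (P5) follows from continuity. For (P1) we may assume that the $H_j$ are diagonal. By (P6) their mean commutes with all diagonal unitary matrices, so it is diagonal. Admissibility forces corresponding diagonal entries to have the same sign, and \eqref{karcher} gives the scalar geometric mean.

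(iii) Let $\bH\in\mathcal U$. The function $m(s)=M(\bH+sI)$ is monotone near $0$, so it is differentiable almost everywhere, with $m'(s)\ge0$. At such a point, differentiating the equation gives $L(m'(s))=-\Phi(I)<0$. Thus $\bH+sI\in\Omega_p$ and $m(s)=\Lambda(\bH+sI)$ for almost all small $s$. By (i), $\bH\in\Omega_p$. For almost all small $s>0$ we have $\Lambda(\bH-sI)\le M(\bH)\le\Lambda(\bH+sI)$, and continuity gives $M(\bH)=\Lambda(\bH)$.

(iv) Suppose that $M$ is real analytic near a boundary point $\bH^0$ and agrees there with $\Lambda$ on $\Omega_p$. Taking the Hermitian part, we may assume that its values are Hermitian. Its power series defines $M(\bH+zI)$ for $\bH$ near $\bH^0$ and $z$ in a fixed disc around $0$. If also $\bH\in\Omega_p$, then $M(\bH+zI)=X_\bH(z)$ on the upper half of the disc, by Proposition \ref{criterion} and the identity theorem. Both sides are continuous in $\bH$, so the equality holds at $\bH^0$. Then $X_{\bH^0}$ is regular at $0$ and $\bH^0\in\Omega_p$. This is impossible since $\Omega_p$ is open.

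The proofs of (iii) and (iv) apply without change to real symmetric tuples.
\end{proof}

Joint concavity and the comparison with the arithmetic mean, which also hold in the cone, cannot extend to $0<p<n$. They are reversed for negative scalars, and so they already fail for diagonal matrices.

\subsection{The proposed mean as a Karcher mean of subspaces}

For orthogonal projectors $P,P'$ of rank $p$, let $d(P,P')^2$ be the sum of the squared principal angles between their ranges. The Karcher mean of subspaces minimizes $\sum_jw_jd(\cdot,P_j)^2$. In \cite{bcs} its uniqueness is obtained from \cite{afsari}, for data in a ball of radius less than $\pi/(4\sqrt2)$. The next proposition shows that stability, a local condition, implies global optimality with no such hypothesis.

\begin{prop}\label{grass}
Let $H_j=2P_j-I$ and suppose that $\bH\in\Omega$. Then $\Lambda(\bH)=2P-I$, where $P$ is the unique global minimizer of $\sum_jw_jd(\cdot,P_j)^2$.
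\end{prop}

\begin{proof}
By (P7), $X=\Lambda(\bH)$ is its own inverse, so $X=2P-I$ with $P$ an orthogonal projector of rank $p$. The matrices $U_j=H_jX^{-1}$ are unitary, and
$$V_{j,t}=(tI+U_j)^{-1},\qquad W_{j,t}=(I+tU_j^*)^{-1}.$$
The Karcher equation reads
\begin{equation}\label{KV}
\sum_jw_j\int_0^\infty\Big[\frac{I}{1+t}-V_{j,t}\Big]dt=0 .
\end{equation}
Inserting it in \eqref{L1} and then replacing $t$ by $1/t$, we find
\begin{equation}\label{L3}
L(Y)=\sum_jw_j\int_0^\infty\Big[tV_{j,t}YV_{j,t}^*-\frac{Y}{1+t}\Big]dt=\sum_jw_j\int_0^\infty\Big[W_{j,t}^*YW_{j,t}-\frac{Y}{1+t}\Big]\frac{dt}{t}.
\end{equation}
Comparison with \eqref{L2} shows that $L$ is self-adjoint for the trace inner product. By stability, $\Tr(YL(Y))<0$ for every Hermitian $Y\ne0$.

Let $X'=2P'-I$ be another reflection in $\Hp$. The eigenvalues of $H_jX'$ other than $1$ are $e^{\pm2i\theta}$, where $\theta$ runs over the nonzero principal angles between $P'$ and $P_j$. Differentiation in $\phi$ shows that
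$$\int_0^\infty\log\frac{|t+e^{i\phi}|}{1+t}\,\frac{dt}{t}=-\frac{\phi^2}{2}$$
for $|\phi|<\pi$, and monotone convergence extends this to $|\phi|=\pi$. Hence
\begin{equation}\label{dist}
\int_0^\infty\log\frac{|\det(tX'+H_j)|}{(1+t)^n}\,\frac{dt}{t}=-4d(P',P_j)^2 ,
\end{equation}
and likewise for $X$ and $P$.

Put $E=X'X^{-1}-I$ and $Y=(E^*E)^{1/2}\neq0$. Then $(tX'+H_j)(tX+H_j)^{-1}=I+tEV_{j,t}$. Since $I+E$ is unitary, we have $\Tr Y^2=-2\re\Tr E$, and $E=Y^{1/2}OY^{1/2}$ with $O$ unitary. The eigenvalues of $EV_{j,t}$ are those of $OY^{1/2}V_{j,t}Y^{1/2}$. By Schur's inequality, the sum of their squared moduli is at most $\Tr(YV_{j,t}YV_{j,t}^*)$. Using \eqref{dist} and $\log|1+\lambda|\le\re\lambda+|\lambda|^2/2$, we get
\begin{align*}
4\sum_jw_j\big(d(P,P_j)^2-d(P',P_j)^2\big)&=\sum_jw_j\int_0^\infty\log|\det(I+tEV_{j,t})|\,\frac{dt}{t}\\
&\le\sum_jw_j\int_0^\infty\Big[\re\Tr(EV_{j,t})+\frac t2\Tr(YV_{j,t}YV_{j,t}^*)\Big]dt .
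\end{align*}
By \eqref{KV} and \eqref{L3}, the last expression equals $\frac12\Tr(YL(Y))$, which is negative.
\end{proof}

The hypothesis holds if all principal angles between the data and some subspace $\mathcal E$ are less than $\pi/4$. Indeed, the $H_j$ are then positive on $\mathcal E$ and negative on $\mathcal E^\perp$.

It also holds for more dispersed data. Let a reflection $X$ be a solution, and write $H_jX^{-1}=e^{i\Theta_j}$ with $\Theta_j$ Hermitian and $\norm{\Theta_j}<\pi$. Evaluating \eqref{L2} at $Y=I$ gives
$$L(I)=-\sum_jw_j\Theta_j\cot\Theta_j ,$$
so $X$ is stable as soon as this sum is positive definite. For $(J_{-\theta},J_0,J_\theta)$ with equal weights and $X=J_0$, the condition is $1+4\theta\cot2\theta>0$, which holds up to $\theta\approx52.6^\circ$. Between $45^\circ$ and this value the convex hull of the triple contains $0$. Thus $\Omega$ can be strictly larger than the set of order-bounded tuples.

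\section{Application to matrices of low rank}

\subsection{A rank-preserving mean with full congruence invariance}

By Proposition \ref{nogo}, a useful congruence-invariant mean on $\Sy$ needs some additional data. A generalized inverse for each matrix is enough. Consider the pairs $(A,B)$ in $\Sy$ with $ABA=A$ and $BAB=B$. Choosing $B$ amounts to choosing a complement $\ker B$ of $\spn A$, and the pseudo-inverse $A^\dag$ corresponds to the orthogonal complement. Congruence acts by
$$G\cdot(A,B)=(GAG^T,G^{-T}BG^{-1}),$$
scaling by $(\alpha A,\alpha^{-1}B)$, and duality by exchanging $A$ and $B$. A mean of $N$ such pairs is built in three steps, modelled on those of \cite{bcs}.

\begin{enumerate}
\item Form the involutions $S_j=2A_jB_j-I$. Assume that $(\widehat S_1,\dots,\widehat S_N)\in\Omega$, and let $S=\Lambda(S_1,\dots,S_N)$ as in Section \ref{cont:sec}. By \eqref{biinv}, $S$ is an involution.
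\item Let $G_j=(SS_j)^{1/2}$. Conjugation by $S_j$ inverts $SS_j$, hence also $G_j$. So $G_jS_jG_j^{-1}=G_j^2S_j=S$, and all the pairs $G_j\cdot(A_j,B_j)$ have the same involution $S$.
\item Write $S=G\diag(I_p,-I_{n-p})G^{-1}$. Then $(G^{-1}G_j)\cdot(A_j,B_j)=(T_j\oplus0,T_j^{-1}\oplus0)$ with $T_j>0$. The mean is $G\cdot(T\oplus0,T^{-1}\oplus0)$, where $T=\Lambda(T_1,\dots,T_N)$.
\end{enumerate}

\begin{prop}
This mean of pairs is well defined and preserves the rank. It satisfies (P2), (P3), (P7), and (P6) for every real invertible matrix. Its first component is monotone in the $A_j$ when the complements $\ker B_j$ are fixed. Suppose that $B_j=A_j^\dag$, that the weights are equal, and that the ranges lie in a ball of radius less than $\pi/(4\sqrt2)$. Then the mean is defined, and its first component is the mean of \cite{bcs} built on the Karcher mean of the cone.
\end{prop}

\begin{proof}
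Two choices of $G$ differ by a block diagonal factor, which has no effect by (P6) in the cone. A congruence of the data by $G'$ conjugates the $S_j$ by $G'$, and by \eqref{biinv} also $S$ and the $G_j$. One can then replace $G$ by $G'G$ and keep the $T_j$. Duality replaces $S_j,S,G_j,G,T_j$ by $S_j^T,S^T,G_j^{-T},G^{-T},T_j^{-1}$. Scaling the $A_j$, or increasing them within $\Sy$ with fixed complements, does not change the $S_j$. The stated properties therefore follow from those of $\Lambda$ in the cone.

If $B_j=A_j^\dag$, then $S_j=2P_j-I$, where $P_j$ is the orthogonal projector onto $\spn A_j$. In the given ball all principal angles with the centre are less than $\pi/4$. By Proposition \ref{grass} and the remark after it, $S$ is the reflection in the Karcher mean of the ranges. The matrix $SS_j$ rotates each principal plane by twice the principal angle. Hence $G_j$ is the minimal rotation from $\spn A_j$ to the mean subspace, which is the one used in \cite{bcs}.
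\end{proof}

The loss of (P6) in \cite{bcs} is thus due only to the choice of the pseudo-inverse, which is not compatible with congruence.

\subsection{Computation}

By stability, the iteration $X\leftarrow X+hK_\bH(X)$ converges locally to $\Lambda(\bH)$ for small $h>0$. A solution found by any method can be checked with one linear system: by Lemma \ref{lyap}, it is the mean if and only if $L(Y)=-I$ has a solution $Y>0$. For subspaces, this test certifies global optimality.

For data $H_j=A_j-\epsilon_jI\in\Hp$ with $A_j\in\Sy$, the tuple splits along the sum of the ranges and its orthogonal complement. On the complement the mean is $-\prod_j\epsilon_j^{w_j}I$. If the $A_j$ are given in factored form, an orthogonalization of cost $O(nN^2p^2)$ therefore reduces the problem to matrices of size at most $Np$.

\end{document}
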